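# Certifying Membership in the Convex Hull for Quadratic Programming with Box Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Non-convex quadratic programming with box constraints amounts to linear optimisation over a convex set $QPB_n$, whose valid inequalities were classified by Burer and Letchford. We ask what is needed to certify that a given rational point lies in $QPB_n$. We prove that this membership problem is in $\mathcal{NP}$ if and only if the exact feasibility problem of semidefinite programming is in $\mathcal{NP}$. The same holds for the completely positive cone. With no complexity assumption, we construct rational points of $QPB_n$ whose decompositions into extreme points all have exponential algebraic degree. We also construct rational points outside $QPB_n$ for which every rational cutting plane has exponential length. (In both cases, 'exponential' means exponential in a fixed power of the size of the point.) Finally, for all sufficiently large $n$, we show that some facet of $QPB_n$ is a polytope, and deduce that the Carathéodory number of $QPB_n$ is exactly $n(n+3)/2$.

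**Keywords:** non-convex quadratic programming, semidefinite programming, completely positive matrices, computational complexity, Carathéodory number.

## 1 Introduction

An instance of *Quadratic Programming with Box Constraints* (QPB) asks for the minimum of a quadratic function, not necessarily convex, over $[0,1]^n$. Put $D_n=n(n+3)/2$ and
$$\phi(x)=\big(x,\ (x_ix_j)_{1\le i\le j\le n}\big)\in\mathbb R^{D_n}.$$
Every instance is then a linear optimisation problem over the set
$$QPB_n=\operatorname{conv}\{\phi(x):\ x\in[0,1]^n\}.$$

Burer & Letchford [7] studied this set through its valid inequalities, and gave a finite test for validity. That side of the theory has short certificates: if a rational inequality is not valid, it is violated by some $\phi(x)$ with $x$ rational and of polynomial size (Vavasis [21]).

This paper concerns the other side. The *membership problem* is to decide, given $n$ and a rational point, whether the point lies in $QPB_n$. Any exact separation routine has to solve it. The natural certificate for 'yes' is a *decomposition* of the point, by which we mean a finite convex combination $\sum_r\lambda_r\phi(x^r)$ with $x^r\in[0,1]^n$. We call the $x^r$ *atoms* and the $\lambda_r$ *weights*. The natural certificate for 'no' is a violated valid inequality. For the Boolean analogue of $QPB_n$, both can be taken rational and of polynomial size.

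We show that $QPB_n$ behaves very differently. Our results are the following.

- Semidefinite feasibility reduces in polynomial time to the membership problem, and there is a non-deterministic polynomial-time reduction in the other direction. So either problem is in $\mathcal{NP}$ exactly when the other is (Theorems 2 and 3). We do not decide whether this is the case.
- For every $k\ge1$, there is a rational point of $QPB_n$, of size polynomial in $k$, such that the weights of any decomposition generate a field of degree at least $2^k$. There is also a rational point outside $QPB_n$, of size polynomial in $k$, for which every rational cutting plane has size $\Omega(2^k)$ (Theorem 4). Here $n$ depends on $k$.
- For all sufficiently large $n$, the largest number of atoms needed by a point of $QPB_n$ is exactly $D_n$ (Theorem 6).

The lower bounds share one idea. A point of $QPB_n$ records only first and second moments. A quantity can therefore be split among several variables, so that the constraints act on it while the point reveals nothing about it. We borrow this idea from secret sharing, and in particular from the private circuits of Ishai, Sahai & Wagner [14].

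The paper is organised as follows. Section 2 collects earlier results. Section 3 shows that bounded auxiliary variables can be eliminated from a condition involving $QPB_n$. Section 4 treats the membership problem, and Section 5 the number of atoms. Section 6 lists some open questions. Throughout, 'size' means binary encoding length.

## 2 Key Results from the Literature

### 2.1 The sets $QPB_n$ and $BQP_n$

The set $QPB_n$ has dimension $D_n$, and its extreme points are the points $\phi(x)$ with $x\in[0,1]^n$. The face spanned by the binary atoms is a copy of Padberg's *Boolean quadric polytope* $BQP_n$ [7, 16]. Membership in $BQP_n$ is $\mathcal{NP}$-complete (Pitowsky [17]; see also Caprara *et al.* [8]), so our problem is $\mathcal{NP}$-hard.

Write the coordinates of $\mathbb R^{D_n}$ as $x_i$ and $y_{ij}$. Burer & Letchford [7] divide the valid inequalities into concave, convex and indefinite ones. The first two kinds are captured by a relaxation $\mathcal Q_n$, which consists of one semidefinite constraint, the inequalities of $BQP_n$, and the inequalities $y_{ii}\le x_i$. Membership in $\mathcal Q_n$ is clearly in $\mathcal{NP}$. However, $\mathcal Q_3\ne QPB_3$.

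Stronger relaxations are given by Anstreicher & Puges [2] and Khajavirad [15]. An exact semidefinite extended formulation exists for $n\le3$ (Anstreicher & Burer [1]). It follows from Bodirsky *et al.* [5] that none exists for $n\ge5$.

### 2.2 Semidefinite feasibility

A *linear matrix inequality* (LMI) is a condition $A_0+\sum_j\eta_jA_j\succeq0$ with symmetric matrices $A_j$. Several LMIs, linear inequalities and linear equations can be merged into one. *Semidefinite feasibility* (SDF) is the problem of deciding whether a rational LMI has a real solution.

Ramana [18] showed that SDF is in $\mathcal{NP}$ if and only if it is in co-$\mathcal{NP}$. To our knowledge, neither has been established. Tarasov & Vyalyi [20] showed that SDF can compare numbers given by arithmetic circuits.

We will use two known results.

**Proposition 1 (Grigor'ev & Vorobjov [12], Basu & Roy [3])** *There is a polynomial $p$ with the following property. If a system of rational polynomial equations and non-strict inequalities, of degree at most three and size $L$, has a real solution, then it has one whose entries are at most $2^{2^{p(L)}}$ in absolute value.*

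**Proposition 2 (Sturm & Zhang [19])** *If $Z\succeq0$, $B$ is symmetric and $\operatorname{tr}(BZ)\ge0$, then $Z$ is a finite sum of matrices $vv^T$ with $v^TBv\ge0$.*

### 2.3 Completely positive matrices

A matrix is *completely positive* if it equals $\sum_rb_rb_r^T$ for some non-negative vectors $b_r$. Dickinson & Gijben [9] proved that recognising such matrices is $\mathcal{NP}$-hard. The survey of Berman *et al.* [4] asks whether the problem is in $\mathcal{NP}$, and whether a rational completely positive matrix always has a rational factorisation. Dutour Sikirić *et al.* [11] gave a positive answer to the second question in the interior of the cone. We return to both questions in Subsection 4.5.

### 2.4 Carathéodory numbers

The *Carathéodory number* of $QPB_n$ is the least $\kappa$ such that every point of $QPB_n$ has a decomposition with at most $\kappa$ atoms. The following classical result shows that it is at most $D_n$.

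**Proposition 3 (Fenchel; see [13])** *Every point in the convex hull of a compact connected subset of $\mathbb R^D$ is a convex combination of at most $D$ points of that subset.*

The face $BQP_n$ gives the lower bound $D_n-n+1$. This is the degree-two case of the grid bounds studied by di Dio & Kummer [10], and we know of no better one.

## 3 Slices of $QPB_n$

From now on, we often view a decomposition as a finitely supported random vector $x$. The point decomposed is then $\mathbb E\,\phi(x)$.

### 3.1 Eliminating auxiliary variables

In this section it is easier to use the set
$$M_n=\operatorname{conv}\{\phi(z):\ z\in[-1,1]^n\}.$$
The substitution $z_i=2x_i-1$ induces a rational affine bijection between $QPB_n$ and $M_n$. It leaves the weights of decompositions unchanged.

Linear constraints can be absorbed by slack variables, as in Burer [6].

**Lemma 1** *Let $P\subseteq[-1,1]^N$ be given by rational linear inequalities. One can compute in polynomial time an integer $n$ and a rational affine map $L$ such that $L(Y)\in M_n$ if and only if $Y\in\operatorname{conv}\phi(P)$. Every decomposition of $L(Y)$ gives a decomposition of $Y$ with the same weights and with atoms in $P$.*

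**Proof.** Write the inequalities as $g_l(z)\ge0$, scaled so that $g_l\le2$ on the cube, and put $s_l(z)=g_l(z)-1$. Let $L$ be the affine map with $L(\phi(z))=\phi(z,s(z))$ for all $z\in\mathbb R^N$. It maps $\operatorname{conv}\phi(P)$ into $M_n$.

Conversely, let $(z,s)$ be a decomposition of $L(Y)$. The quantity $\mathbb E(s_l-s_l(z))^2$ is an affine function of $L(Y)$. This function vanishes whenever $Y\in\phi(\mathbb R^N)$, and these points affinely span $\mathbb R^{D_N}$. So it vanishes for every $Y$. Hence every atom has $g_l(z)=s_l+1\ge0$. $\square$

We can now prove our main tool.

**Theorem 1** *Let $G(\xi,\eta)=G_0(\xi)+\sum_{j=1}^m\eta_jG_j$ be a rational affine map from $\mathbb R^d\times\mathbb R^m$ to $\mathbb R^{D_p}$, where $d\ge0$. One can compute in polynomial time an integer $n$ and a rational affine map $F:\mathbb R^d\to\mathbb R^{D_n}$ such that, for every real $\xi$,*
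$$F(\xi)\in QPB_n\iff G(\xi,\eta)\in QPB_p\ \text{ for some }\eta\in[-1,1]^m.$$
*Moreover, given any decomposition of $F(\xi)$, there is such an $\eta$ with entries in the field generated by its weights.*

**Proof.** We may assume that $m\ge1$, and we may work with $M_p$ and $M_n$. We will describe a random vector $u\in[-1,1]^p$ with a hidden state. In one state $u$ is free, and in each of the others it is a fixed point. The probabilities of the states encode $\eta$.

*Step 1: the fixed points.* Let $H\ge1$ be an integer bounding the absolute values of all entries of $G_1,\dots,G_m$, and put $h=2D_p$. For each $j$, we choose rational points $v_{j,+,l}$ and $v_{j,-,l}$ in $[-1,1]^p$, for $l=1,\dots,h$, such that
$$\sum_l\phi(v_{j,+,l})-\sum_l\phi(v_{j,-,l})=\frac{2}{H}\,G_j.\tag{1}$$
To do this, take each coordinate in turn, let $\gamma$ be the entry of $G_j/H$ there, and use two points of each sign:

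| coordinate | '$+$' points | '$-$' points |
|---|---|---|
| $x_i$ | $\frac\gamma2e_i$, twice | $-\frac\gamma2e_i$, twice |
| $y_{ii}$ | $\pm\frac{1+\gamma}2e_i$ | $\pm\frac{1-\gamma}2e_i$ |
| $y_{ii'}$ with $i<i'$ | $\pm(e_i+\frac\gamma2e_{i'})$ | $\pm(e_i-\frac\gamma2e_{i'})$ |

Each row contributes $2\gamma$ to its own coordinate of (1), and zero to all others.

The *states* are the symbol $0$ and the $2mh$ triples $(j,\pm,l)$. A *test* is a pair of states of the form $t=\{(j,+,l),(j,-,l')\}$. For a state $k$, let $\chi_t(k)=1$ if $k\in t$, and $\chi_t(k)=-1$ otherwise. Finally, put
$$c=\frac1{2mh+2/H},\qquad \lambda_0=\frac{2c}H=1-2cmh,\qquad C=\sum_{k\ne0}\phi(v_k).$$

*Step 2: the constraints.* Let $r=\lceil\log_2(2mh+1)\rceil$, and fix a map from $\{\pm1\}^r$ onto the set of states. Given $\omega\in\{\pm1\}^{3r}$, split it into $r$ triples and multiply the entries of each triple. The result determines a state $k(\omega)$.

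We use variables $u\in[-1,1]^p$, $w\in[-1,1]^{3r}$, and $\alpha_t,\beta_t\in[-1,1]$ for each test $t$. Put $\Delta_\omega(w)=\sum_i(1-\omega_iw_i)$. Let $P$ be the polytope obtained by imposing, for every $\omega$,
$$\begin{aligned}\|u-v_{k(\omega)}\|_\infty&\le\Delta_\omega(w)&&\text{if }k(\omega)\ne0,\\ |\beta_t-\chi_t(k(\omega))\,\alpha_t|&\le\Delta_\omega(w)&&\text{for all tests }t.\end{aligned}$$
There are at most $8(2mh+1)^3$ vectors $\omega$, so this system has polynomial size. If $w\in\{\pm1\}^{3r}$, the constraints with $\omega\ne w$ hold automatically. The others say that
$$u=v_{k(w)}\ \text{ if }k(w)\ne0,\qquad \beta_t=\chi_t(k(w))\,\alpha_t\ \text{ for all }t.\tag{2}$$

*Step 3: the moments.* Let $Y(\xi)$ be the following vector of first and second moments of $(u,w,\alpha,\beta)$:

- $\mathbb E\,\phi(u)=\lambda_0G_0(\xi)+cC$;
- $\mathbb E\,w_i^2=\mathbb E\,\alpha_t^2=\mathbb E\,\beta_t^2=1$ for all $i$ and $t$;
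- $\mathbb E\,\alpha_t\beta_t=4c-1$ for all $t$;
- all other first and second moments are zero.

Put $F(\xi)=L(Y(\xi))$, where $L$ is the map given by Lemma 1 for $P$.

Both directions of the proof use the same calculation. Suppose that $u=v_k$ in each state $k\ne0$, and that
$$\Pr(0)=\lambda_0,\qquad\Pr(j,+,l)=c(1-\eta_j),\qquad\Pr(j,-,l)=c(1+\eta_j).\tag{3}$$
Let $U$ be the expectation of $\phi(u)$ conditional on state $0$. By (1),
$$\mathbb E\,\phi(u)=\lambda_0\Big(U-\sum_j\eta_jG_j\Big)+cC.$$
So $\mathbb E\,\phi(u)$ has its prescribed value if and only if $U=G(\xi,\eta)$.

*Step 4: necessity.* Take a decomposition of $F(\xi)$, and hence one of $Y(\xi)$ with atoms in $P$. The prescribed squares force all entries of $w$, $\alpha$ and $\beta$ to be $\pm1$. So every atom has a state and satisfies (2).

Since $\alpha_t\beta_t=\chi_t(k(w))$, every test has probability $2c$. Thus $\Pr(j,+,l)+\Pr(j,-,l')=2c$ for all $j$, $l$ and $l'$. It follows that (3) holds for some $\eta\in[-1,1]^m$, whose entries lie in the field generated by the weights. Therefore $G(\xi,\eta)=U\in M_p$.

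*Step 5: sufficiency.* Let $G(\xi,\eta)\in M_p$ with $\eta\in[-1,1]^m$. Choose a state $k$ according to (3). If $k=0$, draw $u$ from a decomposition of $G(\xi,\eta)$, and otherwise set $u=v_k$. Take a fixed vector in $\{\pm1\}^r$ that maps to $k$. Draw the $r$ triples of $w$ independently and uniformly, subject to having these products. Draw the $\alpha_t$ as independent uniform signs, and set $\beta_t=\chi_t(k)\alpha_t$. All atoms lie in $P$, and the first three items of Step 3 hold.

Conditional on $k$ and $u$, any two entries of $w$ are independent uniform signs. Hence $\mathbb E\,w_i=0$ and $\mathbb E\,w_iu=0$, and $\mathbb E\,w_iw_{i'}=0$ for $i\ne i'$. Also, the distribution is unchanged if we negate $\alpha_t$ and $\beta_t$ together. So every moment containing exactly one of these two factors is zero. This gives the last item, and $F(\xi)\in M_n$. $\square$

### 3.2 Linear matrix inequalities

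The free state is enough to express a semidefinite constraint.

**Corollary 1** *Let $A(\xi,\eta)\succeq0$ be a rational LMI, and let*
$$K=\{\xi\in[-1,1]^d:\ A(\xi,\eta)\succeq0\text{ for some }\eta\in[-1,1]^m\}.$$
*One can compute in polynomial time an integer $n$ and a rational affine map $F$ with $K=\{\xi:F(\xi)\in QPB_n\}$. Every decomposition of $F(\xi)$ gives a solution $\eta$ over the field generated by its weights.*

**Proof.** Include the bounds on $\xi$ and $\eta$ in the LMI, and scale it so that $\operatorname{tr}A\le1$ on $[-1,1]^{d+m}$. Let $p$ be its order. Let $G(\xi,\eta)$ be the point with first moments zero and second moments $A(\xi,\eta)$.

If $G(\xi,\eta)\in M_p$, then $A(\xi,\eta)\succeq0$. Conversely, if $A(\xi,\eta)\succeq0$, it equals $\sum_i\sigma_iv_iv_i^T$ with unit vectors $v_i$, $\sigma_i\ge0$ and $\sum_i\sigma_i\le1$. Give weight $\sigma_i/2$ to each of $\pm v_i$, and the remaining weight to the origin. This shows that $G(\xi,\eta)\in M_p$. Now apply Theorem 1. $\square$

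So every projection of a bounded rational spectrahedron is the inverse image of some $QPB_n$ under an affine map, with no further projection needed.

## 4 The Complexity of Membership

### 4.1 Repeated squaring

The $2\times2$ LMIs $t_{j+1}\ge t_j^2$ bound a high power from above. To bound it from below, we use the dual system. The use of duality for this purpose follows Tarasov & Vyalyi [20].

**Lemma 2** *Let $k\ge1$ and $\tau>0$, and put $\tau_j=\tau^{2^j}$. If*
$$\begin{pmatrix}a_j&c_j/2\\ c_j/2&c_{j+1}\end{pmatrix}\succeq0\qquad(0\le j<k),\tag{4}$$
*then $c_0\tau-\sum_ja_j\le c_k\tau_k$. If $c_k\ge0$, $c_j=2\tau_jc_{j+1}$ and $a_j=\tau_j^2c_{j+1}$ for $0\le j<k$, then (4) holds and the inequality is tight.*

**Proof.** By (4), $a_j-c_j\tau_j+c_{j+1}\tau_{j+1}\ge0$. Summing over $j$ gives the inequality. For the stated values, each matrix equals $c_{j+1}(\tau_j,1)^T(\tau_j,1)$, and each summand is zero. $\square$

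**Lemma 3** *Given a rational $\rho>0$ and an integer $e\ge0$ written in binary, one can construct in polynomial time an LMI in $s$, $t$ and auxiliary variables with the following property. For $s\ge0$, it is solvable if and only if $t=\rho^es$.*

**Proof.** The cases $e\le1$ are linear. For $e=2^k$ with $k\ge1$, impose (4), together with
$$t_0=\rho s,\qquad\begin{pmatrix}s&t_j\\ t_j&t_{j+1}\end{pmatrix}\succeq0\quad(0\le j<k),\qquad c_k=s,\qquad t_k=t\le c_0\rho-\sum_ja_j.$$
The matrices displayed here give $t\ge\rho^es$, also when $s=0$. Lemma 2 gives $t\le\rho^es$. It also supplies a solution, if we take $t_j=\rho^{2^j}s$. For general $e$, compose one such system for each non-zero binary digit of $e$. $\square$

### 4.2 From semidefinite feasibility to membership

**Theorem 2** *There is a polynomial-time many-one reduction from SDF to the membership problem.*

**Proof.** Consider an LMI $A_0+\sum_j\zeta_jA_j\succeq0$. It is feasible if and only if the quadratic system $A_0+\sum_j\zeta_jA_j=BB^T$ is. By Proposition 1, we can compute a polynomially bounded $k\ge1$ such that, if the LMI is feasible, it has a solution with $|\zeta_j|\le2^{2^k}$ for all $j$. Consider the system
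$$t_0=\tfrac12,\qquad t_{i+1}\ge t_i^2\quad(0\le i<k),\qquad t_kA_0+\sum_j\eta_jA_j\succeq0,$$
with all variables in $[-1,1]$. Any solution has $t_k>0$, so $\zeta=\eta/t_k$ solves the original LMI. Conversely, a solution $\zeta$ obeying the bound gives the solution $t_i=2^{-2^i}$, $\eta=t_k\zeta$. Now apply Corollary 1 with $d=0$. $\square$

### 4.3 From membership to semidefinite feasibility

No single LMI describes $QPB_n$ when $n\ge5$, even with auxiliary variables. We get around this by guessing roughly how far each coordinate of each atom is from the nearer bound.

**Theorem 3** *There is a non-deterministic polynomial-time algorithm that, given a rational point of $\mathbb R^{D_n}$, outputs a rational LMI on each computation path. The point lies in $QPB_n$ if and only if at least one of these LMIs is feasible.*

**Proof.** Write $\hat x$ for the column vector $(1,x)$, indexed from $0$. Arrange the given point as a symmetric matrix $\hat Y$ with $\hat Y_{00}=1$, so that $\phi(x)$ corresponds to $\hat x\hat x^T$. Define
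$$\mathcal K=\Big\{Z\succeq0:\ \sum_{i=1}^n(Z_{ii}-2Z_{0i}+Z_{00})\le Z_{00}\Big\}.$$
By Proposition 2, $\mathcal K$ is the convex cone generated by the matrices $\hat z\hat z^T$ with $\sum_i(z_i-1)^2\le1$. (A vector $v$ with $\sum_i(v_i-v_0)^2\le v_0^2$ is zero if $v_0=0$, and can otherwise be scaled.) Such vectors $z$ lie in $[0,2]^n$. In particular, all matrices in $\mathcal K$ have non-negative entries.

Put $\rho=n/(n+1)$, and let $k$ be a polynomially bounded integer, to be fixed below. For $r=1,\dots,D_n$, the algorithm guesses a set $T_r\subseteq\{1,\dots,n\}$ and numbers
$$a^r_i\in\{0\}\cup\{\tfrac12\rho^e:\ e\in\mathbb Z,\ 0\le e\le(n+1)2^k\}\qquad(i=1,\dots,n).$$
Only the exponents are written down, in binary. Let $W_r$ be the matrix that maps $\hat z$ to $\hat x$, where $x_i=1-a_i^rz_i$ for $i\in T_r$, and $x_i=a_i^rz_i$ otherwise. The algorithm outputs the system
$$\hat Y=\sum_rW_rZ^rW_r^T,\qquad Z^r\in\mathcal K\quad(r=1,\dots,D_n).\tag{5}$$
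With the convention $a_0^r=1$, each entry of $W_rZ^rW_r^T$ is a signed sum of at most four terms $a_i^ra_j^rZ^r_{ij}$. By Lemma 3, (5) can therefore be written as a rational LMI of polynomial size.

Suppose that (5) is feasible. As $0\le a^r_i\le\frac12$, the matrix $\hat Y$ is a non-negative combination of matrices $\hat x\hat x^T$ with $x\in[0,1]^n$. The coefficients sum to $\hat Y_{00}=1$, so the point lies in $QPB_n$.

Conversely, suppose that the point lies in $QPB_n$. Take a decomposition with $D_n$ atoms, allowing zero weights. Regard the weights and atoms as unknowns, but keep fixed the coordinates that equal $0$ or $1$. For each other coordinate, add a variable $\omega_i^r$ and the equation $\omega_i^rx_i^r(1-x_i^r)=1$. Together with the conditions defining a decomposition, this gives a solvable system of degree three. By Proposition 1, we can fix $k$ in terms of the input size so that, in some decomposition, every number
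$$d_i^r=\min\{x_i^r,\,1-x_i^r\}$$
is either zero or at least $2^{-2^k}$.

Take that decomposition, and let $T_r=\{i:x_i^r>\frac12\}$. If $d_i^r=0$, put $a_i^r=0$ and $z_i^r=1$. Otherwise, let $e\ge0$ be the least integer with $\frac12\rho^e\le d_i^r$, and put $a_i^r=\frac12\rho^e$ and $z_i^r=d_i^r/a_i^r$. Since $\rho^{n+1}<\frac12$, we have $e\le(n+1)2^k$. In all cases $1\le z_i^r\le1+1/n$, so $\sum_i(z_i^r-1)^2\le1$. The matrices $Z^r=\lambda_r\hat z^r(\hat z^r)^T$ then solve (5). $\square$

The class $\mathcal{NP}$ is closed under both kinds of reduction. Since the membership problem is $\mathcal{NP}$-hard, we obtain:

**Corollary 2** *The following are equivalent: SDF is in $\mathcal{NP}$; the membership problem is in $\mathcal{NP}$; the membership problem is $\mathcal{NP}$-complete.*

### 4.4 The natural certificates

Whatever the status of SDF, the two natural certificates can be very large.

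**Theorem 4** *For every $k\ge1$, one can construct the following in time polynomial in $k$, each for a suitable $n$:*

*(a) a rational point of $QPB_n$ such that the weights of every decomposition generate a field containing $2^{-1/2^k}$, and hence of degree at least $2^k$ over $\mathbb Q$;*

*(b) a rational point outside $QPB_n$ such that every rational valid inequality that it violates has size $\Omega(2^k)$.*

**Proof.** (a) Let $\tau=2^{-1/2^k}$, so that $\tau_k=\frac12$ in the notation of Lemma 2. Consider (4), together with
$$t_{j+1}\ge t_j^2\quad(0\le j<k),\qquad t_k=\tfrac12,\qquad c_0=1,\qquad t_0\ge\tfrac12c_k+\sum_ja_j.$$
The first two conditions give $t_0\le\tau$, and Lemma 2 gives $t_0\ge\tau$. There is a solution with $t_j=\tau_j$, $c_{j+1}=c_j/(2\tau_j)$ and $a_j=\tau_j^2c_{j+1}$. All of its entries lie in $[0,1]$, because $\frac12\le\tau_j\le1$. Now apply Corollary 1 with $d=0$. The degree of $\tau$ is $2^k$, by Eisenstein's criterion applied to $1/\tau$.

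(b) Apply Corollary 1 to the system $t_0=\frac12$, $t_{j+1}\ge t_j^2$, $\xi=t_k$. We obtain a map $F$ with $F(0)\notin QPB_n$ and $F(2^{-2^k})\in QPB_n$.

Take a rational valid inequality of size $\ell$ that is violated by $F(0)$. Substituting $F(\xi)$ into it gives an inequality $A+B\xi\ge0$, where $A$ and $B$ are rationals of size $O(\ell)+k^{O(1)}$. We have $A<0$ and $B\ge2^{2^k}|A|$. Hence $\ell=\Omega(2^k)$. $\square$

For large $k$, the point in (b) lies in $\mathcal Q_n$. Indeed, the facets of $BQP_n$ have polynomial size, and a rational symmetric matrix that is not positive semidefinite has a negative direction of polynomial size. So the long cutting planes are among the indefinite inequalities of [7].

### 4.5 Completely positive matrices

Our results carry over to the two questions of Subsection 2.3.

**Corollary 3** *Recognising completely positive matrices is equivalent to the membership problem, under polynomial-time many-one reductions. It is therefore in $\mathcal{NP}$ if and only if SDF is. Moreover, some rational completely positive matrices have no factorisation $\sum_rb_rb_r^T$ with rational non-negative vectors $b_r$.*

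**Proof.** Let $A$ be a symmetric matrix. We may assume that $\operatorname{tr}A=1$, since the case $\operatorname{tr}A\le0$ is trivial. If $A$ is completely positive, it is a convex combination of matrices $vv^T$ with $v$ a non-negative unit vector. So $A$ is completely positive if and only if $(x,A)\in QPB_n$ for some $x\in[-1,1]^n$. Theorem 1 eliminates $x$.

For the other reduction, let $T$ be the injective linear map $(\tau,z)\mapsto(z,\tau\mathbf 1-z)$. Given $\hat Y$ as in the proof of Theorem 3, put $A=T\hat YT^T$. A decomposition of the point shows that $A$ is completely positive.

Conversely, let $A=\sum_rb_rb_r^T$ with non-zero $b_r\ge0$. Each $b_r$ lies in the range of $A$, and hence in that of $T$. So $b_r=T(\tau_r,z^r)$ with $\tau_r>0$ and $0\le z^r\le\tau_r\mathbf 1$. This gives a decomposition with atoms $z^r/\tau_r$ and weights $\tau_r^2$. These weights are rational if the $b_r$ are, so the last assertion follows from Theorem 4(a). $\square$

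## 5 The Carathéodory Number of $QPB_n$

We now count atoms. The facets that $QPB_n$ inherits from $BQP_n$ all contain arcs of parabolas [7, Lemma 6 and Theorem 4], and along an arc one atom supplies two degrees of freedom. We will construct a facet with only finitely many extreme points.

Subsection 5.1 builds a set of binary points in which a residue modulo four is partly hidden. Subsection 5.2 turns it into a valid inequality, and Subsection 5.3 shows that this inequality induces a facet. We return to the box $[0,1]^n$.

### 5.1 A set of binary points

Put $(\pi_0,\pi_1,\pi_2,\pi_3)=(0,2,3,2)$. A *core* is a vector $c\in\{0,1\}^{14}$. Its first eight entries are the binary digits of four numbers $b_1,\dots,b_4\in\{0,1,2,3\}$. The other six form three pairs $(\alpha_t,\beta_t)$. The *class* of $c$ is the residue $j$ of $b_1+\dots+b_4$ modulo four. Let
$$\chi(c)=\sum_{t=1}^3(\alpha_t+\beta_t-2\alpha_t\beta_t)$$
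be the number of unequal pairs. We call $c$ *good* if $\chi(c)=\pi_j$, and *bad* otherwise.

For each bad core $c'$, let $h_{c'}(c)$ be the Hamming distance from $c$ to $c'$, minus one. This is an affine function of $c$. It equals $-1$ at $c'$, and lies between $0$ and $13$ at every other core. We introduce a *block* of 28 binary variables for $c'$, and put
$$e_{c'}=(\text{sum of the block})-2h_{c'}(c).$$
Let $w\in\{0,1\}^N$ consist of the core and all of the blocks. Thus $N$ is an absolute constant. The class $j(w)$ is the class of the core.

Let $Z$ be the set of $w$ with $e_{c'}\in\{0,1\}$ for every bad $c'$. A bad core $c'$ gives $e_{c'}\ge2$, so every member of $Z$ has a good core.

For each class $j$, we draw a random member of $Z$ as follows:

- choose $b_1,\dots,b_4$ uniformly, subject to having class $j$;
- independently, choose the three pairs uniformly, subject to $\chi=\pi_j$;
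- independently for each block, choose $e_{c'}\in\{0,1\}$ uniformly, and then choose the block uniformly subject to its sum.

Every member of $Z$ of class $j$ has positive probability. We write $\mathbb E_j$ for the expectation.

**Lemma 4** *(a) If $g(w)$ is a polynomial of degree at most three, then $\mathbb E_j\,g$ is an affine function of $\pi_j$. In particular, $\mathbb E_1\,g=\mathbb E_3\,g$.*

*(b) No non-zero affine function vanishes on all members of $Z$ of class 1.*

**Proof.** (a) We may assume that $g$ is multilinear. Given the sum of a block, the expectation of a product of $d$ distinct variables in it is a polynomial of degree $d$ in that sum. So the expectation of $g$, given the core, is a polynomial of degree at most three in the core. This polynomial does not depend on $j$.

Recode the core variables as signs. Any three of $b_1,\dots,b_4$ are independent and uniform, and they are independent of the pairs. The distribution is also unchanged if both members of one pair are negated. So the only non-constant multilinear monomials of degree at most three that can have non-zero mean are the products $\alpha_t\beta_t$. Each of these has mean $1-2\pi_j/3$.

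(b) If $e_{c'}=1$, the block contains both a zero and a one. Permuting it shows that its variables have equal coefficients. Changing $e_{c'}$ to $0$ then shows that these coefficients are zero. So the function involves only the core. In class 1, the recoded core variables have variance one and are uncorrelated, except that each pair has correlation $-\frac13$. Their covariance matrix is non-singular, so the function is zero. $\square$

**Lemma 5** *There is a multilinear quadratic polynomial $f$ with*
$$f(w)+\pi_{j(w)}/48\ge0\qquad(w\in\{0,1\}^N),\tag{6}$$
*such that the set $Z^+$ on which equality holds contains $Z$, and no non-zero multilinear quadratic polynomial vanishes on $Z^+$.*

**Proof.** Consider the polyhedron of all multilinear quadratic polynomials that satisfy (6), with equality on $Z$. It contains the multilinear form of
$$\sum_{c'}e_{c'}(e_{c'}-1)-\chi(c)/48.$$
Indeed, this polynomial equals $-\pi_{j(w)}/48$ on $Z$, and is at least $2-3/48$ at all other binary points. The polyhedron contains no line, because a multilinear polynomial is determined by its values on $\{0,1\}^N$. Take $f$ to be any vertex. $\square$

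### 5.2 A valid inequality

We add $k$ further variables $x\in[0,1]^k$, and write
$$S(x)=\sum_lx_l,\qquad B(x)=\sum_lx_l(1-x_l).$$

Fix a real $\theta\in[2,k-3]$, and consider minimising $(S-\theta)^2+B/4$. This function is strictly concave in each direction $e_l-e_m$, so a minimiser has at most one fractional entry. Then $B=t(1-t)$, where $t$ is the fractional part of $S$. A value of $S$ outside $[\lfloor\theta\rfloor,\lfloor\theta\rfloor+1]$ is worse than the nearer end of that interval. So, with $\delta=\theta-\lfloor\theta\rfloor$, the minimum is
$$P(\theta)=\min_{0\le t\le1}\Big\{(t-\delta)^2+\frac{t(1-t)}4\Big\}=\begin{cases}\delta^2&\text{if }\delta\le\frac18,\\[2pt] \frac1{16}-\frac13(\delta-\frac12)^2&\text{if }\frac18\le\delta\le\frac78,\\[2pt] (1-\delta)^2&\text{if }\delta\ge\frac78.\end{cases}$$
The function $P$ is periodic and continuously differentiable. At $\delta=j/4$, we have $P=\pi_j/48$ and $|P'|\le\frac16$. The minimisers there have $\lfloor\theta\rfloor$ entries equal to one, one further entry equal to $t$, and all other entries zero, where:

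| $j$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $t$ | $0$ | $1/6$ | $1/2$ | $5/6$ |
| $S-\theta$ | $0$ | $-1/12$ | $0$ | $1/12$ |
| $B$ | $0$ | $5/36$ | $1/4$ | $5/36$ |

Now let $w$ range over $[0,1]^N$. For a large integer $\Lambda$, define the affine function
$$\theta(w)=2+\Lambda\sum_iw_i+\frac{b_1+\dots+b_4}4.$$
The coefficient of $w_i$ is $\theta_i=\Lambda+O(1)$. Here and below, implied constants do not depend on $\Lambda$ or $k$. We take any $k\ge\Lambda N+8$, so that $2\le\theta(w)\le k-3$.

Put $g(w)=P(\theta(w))+f(w)$. At a binary point, the fractional part of $\theta(w)$ is $j(w)/4$. By Lemma 5, $g$ is therefore non-negative at all binary points, and zero on $Z^+$. Define
$$a_i=\sup\Big\{\frac{-g(w)}{w_i(1-w_i)}:\ 0<w_i<1,\ \ w_{i'}\in\{0,1\}\text{ for }i'\ne i\Big\}.\tag{7}$$

**Lemma 6** *We have $5\Lambda/24-O(1)\le a_i\le O(\Lambda)$. If $\Lambda$ is large enough, the supremum in (7) is attained.*

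**Proof.** The function $g$ has Lipschitz constant $O(\Lambda)$ and is non-negative at both ends of every edge of the cube. This gives the upper bound.

By Lemma 4(b), some $w\in Z$ of class 1 has $w_i=1$. Decrease $w_i$ by $1/(8\theta_i)$. Then $P$ falls from $\frac1{24}$ to $\frac1{64}$, and $f$ changes by $O(1/\Lambda)$. So $g=-\frac5{192}+O(1/\Lambda)$ at the new point, and the ratio in (7) is $5\Lambda/24+O(1)$.

Now consider the ratio near an end of an edge. If $g>0$ at that end, the ratio tends to $-\infty$. If $g=0$ there, it tends to minus a directional derivative of $g$, which is at most $\Lambda/6+O(1)$. Since $\frac16<\frac5{24}$, the supremum is attained inside an edge when $\Lambda$ is large. $\square$

Our inequality is the linearisation of $q\ge0$, where
$$q(x,w)=(S(x)-\theta(w))^2+\tfrac14B(x)+f(w)+\sum_ia_iw_i(1-w_i).$$

**Proposition 4** *If $\Lambda$ is a large enough constant, then $q$ is non-negative on $[0,1]^{k+N}$ and has finitely many zeros there. The zeros include:*

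*(i) for every $w\in Z^+$, all points $(x,w)$ with $x$ one of the minimisers described above for $\theta=\theta(w)$;*

*(ii) for every $i$, a point at which $w_i$ is fractional and the other entries of $w$ are binary.*

**Proof.** For any two variables, there is a direction involving only those two along which $S-\theta$ is constant. We claim that $q$ is strictly concave in that direction. This is clear if one of them is an entry of $x$, because all $a_i$ are positive. For $w_i$ and $w_{i'}$, the direction is $(\theta_{i'},-\theta_i)$, and the second-order coefficient is
$$-a_i\theta_{i'}^2-a_{i'}\theta_i^2+O(\Lambda^2),$$
which is negative by Lemma 6.

Hence every minimiser of $q$ has at most one fractional entry. At such a point,
$$q(x,w)\ge g(w)+\sum_ia_iw_i(1-w_i)\ge0,$$
by (6) and (7). So $q$ is non-negative. The points in (i) are clearly zeros. For (ii), take a vector $w$ attaining (7), and minimise over $x$.

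All zeros are minimisers, so they lie on edges of the cube. The coefficients of the squares in $q$ are $\frac34$ and $\theta_i^2-a_i$, which are positive by Lemma 6. Each edge therefore contains at most one zero. $\square$

### 5.3 A facet that is a polytope

Fix $\Lambda$ as in Proposition 4, and put $n_0=(\Lambda+1)N+8$.

**Theorem 5** *For every $n\ge n_0$, the set $QPB_n$ has a facet that contains only finitely many points $\phi(x)$. This facet is a polytope.*

**Proof.** Take $k=n-N$. By Proposition 4, it is enough to show that every quadratic polynomial $r$ vanishing at the zeros of $q$ is a multiple of $q$. Note that, in each zero of type (i), the vector $x$ has at least two ones and at least two zeros, and its entries may be permuted freely.

*Step 1: $r$ is symmetric in $x$.* Fix $l\ne m$. If we exchange $x_l$ and $x_m$ in $r$, and subtract the result from $r$, we obtain $(x_l-x_m)L(x,w)$. Here $L$ is affine, and symmetric in $x_l$ and $x_m$. It vanishes at every zero of type (i) with $x_l\ne x_m$.

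Fix $w\in Z$ of class 1. Setting $(x_l,x_m)=(1,0)$ and permuting the other entries shows that these entries have a common coefficient $\kappa$ in $L$. So
$$L=\kappa'(x_l+x_m)+\kappa(S-\theta(w))+\ell_0(w),$$
with $\ell_0$ affine. Comparing $(x_l,x_m)=(1,0)$ with $(x_l,x_m)=(\frac16,0)$ gives $\kappa'=0$.

On $Z$, we now have $\ell_0=\kappa/12$ in class 1, and $\ell_0=-\kappa/12$ in class 3. Lemma 4(a) gives $\kappa=0$, and then Lemma 4(b) gives $\ell_0=0$. So $L=0$, as required.

*Step 2: the terms involving $x$.* By Step 1, we can write
$$r=\mu(S-\theta(w))^2+\nu B+(S-\theta(w))\,\ell(w)+r_0(w),$$
with $\ell$ affine and $r_0$ quadratic. Put $\gamma=\mu/144+5\nu/36$. By the table in Subsection 5.2, the following hold on $Z$:
$$\begin{aligned}r_0&=0&&\text{in class }0,&\qquad\gamma-\ell/12+r_0&=0&&\text{in class }1,\\ \nu/4+r_0&=0&&\text{in class }2,&\gamma+\ell/12+r_0&=0&&\text{in class }3.\end{aligned}$$
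Multiply the two equations on the right by $\ell$, apply $\mathbb E_1$ and $\mathbb E_3$ respectively, and subtract. All terms have degree at most three, so Lemma 4(a) leaves $\mathbb E_1\,\ell^2=0$. By Lemma 4(b), $\ell=0$.

The numbers $-\mathbb E_j\,r_0$ for $j=0,1,2$ are now $0$, $\gamma$ and $\nu/4$. By Lemma 4(a), they are proportional to $0$, $2$ and $3$. Thus $3\gamma=\nu/2$, which gives $\nu=\mu/4$. It follows that $r-\mu q$ does not involve $x$.

*Step 3: the remaining terms.* Write $r-\mu q=f'(w)+\sum_ia_i'w_i(1-w_i)$, with $f'$ multilinear. The zeros of type (i) show that $f'$ vanishes on $Z^+$, so $f'=0$ by Lemma 5. The zeros of type (ii) then give $a_i'=0$ for all $i$. Hence $r=\mu q$. $\square$

**Theorem 6** *For every $n\ge n_0$, the Carathéodory number of $QPB_n$ is $D_n=n(n+3)/2$. The points that need $D_n$ atoms form a set of positive volume.*

**Proof.** Proposition 3 gives the upper bound. Now consider the facet in Theorem 5, which has dimension $D_n-1$. A decomposition of one of its points can use only the finitely many zeros of $q$ as atoms. So the points of the facet that need fewer than $D_n$ atoms lie in finitely many affine subspaces of dimension at most $D_n-2$. These do not cover the facet.

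Finally, the points of $QPB_n$ that have a decomposition with at most $D_n-1$ atoms form a compact set. Its complement in the full-dimensional convex set $QPB_n$ is non-empty and relatively open, so it has positive volume. $\square$

## 6 Concluding Remarks

The sets $QPB_n$ and $BQP_n$ are closely related, and testing validity has the same complexity for both. Testing membership in $QPB_n$, however, carries the full difficulty of exact semidefinite programming. By Corollary 1, any description of the sets $QPB_n$ for all $n$ must also describe every projection of a bounded rational spectrahedron.

Several questions remain. Our constructions use many variables, and we have not tried to make $n_0$ small. What is the least $n$ for which a rational point of $QPB_n$ has no rational decomposition? What is the Carathéodory number when $n<n_0$? Lastly, can membership be decided in deterministic polynomial time, given one oracle for $\mathcal{NP}$ and another for SDF?
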